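\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sn}[1]{[\![#1]\!]}

\newtheorem{assumption}{Assumption}
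\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Bernstein--von Mises Theorem for Filtering Multiscale\\ Stochastic Volatility from Realized Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic conditional law of the slow factor of a slow--fast stochastic volatility model, given realized variances computed from prices. No observation noise is added, and the price and volatility noises may be correlated. Let $\varepsilon$ be the fast time scale, $h\ge0$ the sampling mesh, $\delta$ the block length and $\eta=\varepsilon+h$. The exact posterior is close in expected total variation to an explicit Gaussian law. Up to a tail probability of the state, the error is $O((\sqrt{\eta/\delta}+\sqrt\delta)^{1-\iota})$ for every $\iota>0$, uniformly in time after a short initial window. The covariance solves an algebraic Riccati equation in which the fast factor, the sampling error and the block length all act as observation noise. We assume smooth coefficients, a contracting fast factor whose diffusion coefficient depends only on the slow factor, identifiability and nondegeneracy. We also require $\eta^{1-\alpha}\le\delta\le\eta^\alpha$ for some $\alpha>0$, and $\delta=O(\sqrt\eta)$ if there are more realized measures than slow factors. In an Ornstein--Uhlenbeck example with $h\ll\varepsilon$, the homogenized filter calibrated to the sampling error of realized variance has asymptotic coverage zero. The proof rests on a criterion for conditional normality on Wiener space whose constant does not depend on the number of conditioning variables.
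\end{abstract}

\section{Introduction}
\label{sec:intro}

The persistent component of volatility is usually measured through realized variance, the sum of squared returns over a block of time. Realized variance also contains short-lived volatility fluctuations and sampling error. We ask what a record of realized variances reveals about the persistent component, which filter extracts all of that information, and how the answer depends on the block length.

Let slow factors $X\in\R^m$, fast factors $Y\in\R^n$ and log-prices $S\in\R^{d_0}$ solve
\begin{equation}
\begin{aligned}
 \dd X_t&=f(X_t,Y_t)\dd t+\sigma(X_t,Y_t)\dd W_t,\\
 \dd Y_t&=\varepsilon^{-1}b(X_t,Y_t)\dd t+\varepsilon^{-1/2}\tau(X_t)\dd W_t,\\
 \dd S_t&=\beta(X_t,Y_t)\dd t+\gamma(X_t,Y_t)\dd W_t .
\end{aligned}
\label{eq:model}
\end{equation}
One multidimensional Brownian motion $W$ drives all three equations, so leverage and slow--fast correlation are allowed. Prices are sampled at mesh $h$. On each block $I_k=(t_{k-1},t_k]$, where $t_k=k\delta$, we record a vector $Z_k\in\R^d$ of realized variances. Realized covariances and block returns may be included, and $h=0$ means that integrated variance is observed exactly. The object of interest is the exact posterior
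\[
 \pi_k:=\Law(X_{t_k}\mid Z_1,\dots,Z_k).
\]

Zhang and Zhou \cite{ZZ} study an idealization of this problem. Their observation is the logarithm of the block-averaged spot variance plus an independent Gaussian error with covariance about $R_0/\delta$, where $R_0$ is fixed. They prove that on finite horizons the posterior approaches a homogenized nonlinear filter in bounded-Lipschitz distance, and they identify $\delta\asymp\sqrt\varepsilon$ as a balanced block length. They leave open the passage to actual realized measures, with path-dependent quarticity and correlated noises. This passage changes the problem in three ways.
\begin{enumerate}
\item[(1)] \emph{The noise vanishes.} With $\eta:=\varepsilon+h$, the fluctuation of $Z_k$ about its slow trend has variance of order $\eta/\delta$. The posterior concentrates, and a weak metric cannot see its shape.
\item[(2)] \emph{There is no explicit likelihood.} The fluctuation is generated by the system itself. For $h=0$, the variances recorded in $Z_k$ are deterministic functionals of the path of $(X,Y)$.
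\item[(3)] \emph{Many non-Gaussian blocks matter at once.} For $\delta\ll\sqrt\eta$ the filter uses about $\sqrt\eta/\delta$ blocks. Even if each block could be made Gaussian at squared Hellinger cost $\eta/\delta$, the sum of these costs would diverge for $\delta\ll\eta^{3/4}$.
\end{enumerate}

Our main result, Theorem~\ref{thm:main}, assumes smoothness and contraction of the fast dynamics (Assumption~\ref{ass:coef}), together with identifiability and nondegeneracy (Assumption~\ref{ass:info}). It covers $\eta^{1-\alpha}\le\delta\le\eta^\alpha$ for any fixed $\alpha>0$, with $\delta=O(\sqrt\eta)$ if $d>m$, and places no condition on $h/\varepsilon$. For an explicit weighted average $\widehat X_k$ of recent observations and an explicit matrix $\widehat P_k$, it gives
\[
 \E\big\|\pi_k-\cN(\widehat X_k,\widehat P_k)\big\|_{\TV}
 \le C_{R,\iota}\Big(\sqrt{\eta/\delta}+\sqrt\delta\Big)^{1-\iota}
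 +2\sup_t\Prob(|X_t|+|Y_t|>R)
\]
for all $R\ge1$ and $\iota\in(0,1)$, at all times after an initial window of vanishing length. For one slow factor, one realized variance and independent noises, the posterior variance is asymptotically
\begin{equation}
 P=\sqrt{\frac{\bar a\,(\varepsilon\Sigma_F+hQ)}{B^2}+\frac{\bar a^2\delta^2}{12}} .
 \label{eq:scalar}
\end{equation}
Here $\bar a$ is the averaged diffusivity of $X$, $B$ is the slope of the averaged spot variance, $\Sigma_F$ is the long-run variance of the fast fluctuations of spot variance, and $Q$ is a quarticity. All are evaluated at the current slow state.

Within this scope, the theorem has three consequences. No nonlinear function of the realized measures is asymptotically more concentrated about $X_{t_k}$ than $\widehat X_k$ (Corollary~\ref{cor:eff}). In \eqref{eq:scalar}, all admissible block lengths $\delta\ll\sqrt\eta$ are equally informative to first order, and $\delta\asymp\sqrt\eta$ is the scale at which further aggregation starts to lose information. Finally, when $h\ll\varepsilon$, the fluctuation that homogenization discards is the dominant observation noise. In an Ornstein--Uhlenbeck model, the reduced filter of \cite{ZZ}, calibrated to the sampling error of realized variance, is then asymptotically singular to the true posterior (Corollary~\ref{cor:coverage}). This is consistent with the theorem of \cite{ZZ}, which concerns fixed $R_0$.

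The proof does not approximate the law of the data. It has three steps.
\begin{enumerate}
\item[(i)] \emph{Conditional normality.} We integrate by parts along directions in Wiener space that leave every observation exactly unchanged. The resulting bound is governed by an operator norm, with no sum over blocks (Proposition~\ref{prop:stein}).
\item[(ii)] \emph{Block sensitivities.} A Poisson corrector and estimates on Malliavin derivatives show that the matrix of sensitivities of the normalized blocks is close to the identity in operator norm (Proposition~\ref{prop:blocks}).
\item[(iii)] \emph{Identification of the filter.} A Riccati equation selects the direction to which step (i) is applied. The resulting Gaussian law forgets the state at the start of a short window, which gives uniformity in time.
\end{enumerate}

Homogenization of nonlinear filters with fixed observation noise is developed in \cite{PSN,INPY}, and with correlated noise in \cite{BNP}. For single-scale diffusions observed in small additive white noise, Picard \cite{Picard} compared the extended Kalman filter with the optimal filter, using integration by parts on Wiener space; see \cite{NKW} for recent error estimates with state-dependent noise. Gobet \cite{Gobet} used Malliavin calculus to analyze scores when the likelihood is not explicit. The Stein characterization of a Gaussian variable independent of other variables is due to Pimentel \cite{Pimentel} and was extended by Tudor \cite{Tudor}. Their bounds are in Wasserstein distance and contain one term for each conditioning variable. We use the same Stein equation, but correct the vector field so that these terms vanish. This is what gives control of the conditional law.

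In econometrics, Barndorff-Nielsen and Shephard \cite{BNS} applied the Kalman filter to realized variances as a best linear predictor. Nelson and Foster \cite{NF} and Foster and Nelson \cite{FN} obtained fourth-root tracking rates and optimal weights within classes of ARCH and rolling-sample filters. Recent work on observation-driven filters includes \cite{LP}. Thus fourth-root rates and exponential weights are classical. The contribution here is to identify the exact posterior given block realized measures in the presence of a hidden fast factor.

\paragraph{Notation and Conventions.}
Throughout,
\[
 \eta=\varepsilon+h,\qquad \omega=\delta+\sqrt\eta,\qquad
 r=\omega/\sqrt\delta=\sqrt{\eta/\delta}+\sqrt\delta .
\]
We write $\|\cdot\|_p$ for the $L^p(\Prob)$ norm, $\Id$ for an identity matrix, and $\|\mu\|_{\TV}=\sup_{|\varphi|\le1}|\mu(\varphi)|$. A \emph{slab} is a set $\{|x|\le R\}\times\R^n$. A smooth function of $(x,y)$ is \emph{tame} if, on each slab, it and each of its derivatives has a bound of the form $Ce^{C|y|}$. Constants $c,C$, and those implicit in $\lesssim$, may depend on the model, on $\alpha$, on $R$ and on the order of a moment. They never depend on $\varepsilon$, $h$, $\delta$ or time.

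\paragraph{Organization of the Paper.}
Section~\ref{sec:setup} states the assumptions and constructs the Gaussian filter. Section~\ref{sec:theory} states and proves the main theorem. Section~\ref{sec:examples} checks the assumptions for log-linear variances and examines block length and calibration. Section~\ref{sec:discussion} concludes.

\section{Mathematical Setup and the Gaussian Filter}
\label{sec:setup}

\subsection{Realized Measures and the Scale Window}

Let $W$ be a Brownian motion for a filtration $(\cF_t)$ to which $(X,Y,S)$ is adapted. Fix symmetric matrices $M_1,\dots,M_d\in\R^{d_0\times d_0}$ and vectors $l_1,\dots,l_d\in\R^{d_0}$, and put
\[
 v_i(x,y):=\operatorname{tr}\big(M_i\gamma\gamma^\top(x,y)\big).
\]
For $h>0$ we assume $\delta/h\in\mathbb N$, write $\Delta_jS=S_{jh}-S_{(j-1)h}$, and define
\begin{equation}
 Z_k^i:=\frac1\delta\sum_{j:\,jh\in I_k}
 \Big\{(\Delta_jS)^\top M_i\,\Delta_jS+\sqrt\eta\;l_i^\top\Delta_jS\Big\}.
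 \label{eq:obs}
\end{equation}
For $h=0$ the sum is replaced by $\int_{I_k}v_i(X_t,Y_t)\dd t+\sqrt\eta\,l_i^\top(S_{t_k}-S_{t_{k-1}})$. Realized variances and covariances correspond to $l_i=0$. Block returns correspond to $M_i=0$, in which case $\sqrt\eta$ is only a normalization.

Let $\underline t$ be the last mesh point not exceeding $t$, with $\underline t=t$ if $h=0$. Set $\varrho_t=\eta^{-1/2}(S_t-S_{\underline t})$, and let $\Lambda(\varrho)$ be the matrix with rows $(2M_i\varrho+l_i)^\top$. It\^o's formula gives, for every $h\ge0$,
\begin{equation}
 \delta Z_k=\int_{I_k}v(X_t,Y_t)\dd t+\sqrt\eta\int_{I_k}\Lambda(\varrho_t)\dd S_t .
 \label{eq:obs-ito}
\end{equation}
We fix $\alpha\in(0,1/2]$ and work in the scale window
\begin{equation}
 \eta^{1-\alpha}\le\delta\le\eta^\alpha,
 \qquad\text{and in addition }\ \delta\le\sqrt\eta/\alpha\ \text{ if }d>m .
 \label{eq:window}
\end{equation}
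In particular $2\eta^{1/4}\le r\le2\eta^{\alpha/2}$ and $\sqrt\omega\le r$.

\subsection{Coefficient Assumptions and the Poisson Corrector}

\begin{assumption}
\label{ass:coef}
The system \eqref{eq:model} does not explode, and the following conditions hold.
\begin{enumerate}
\item[\textup{(A1)}] \emph{Smoothness.} All coefficients are $C^\infty$. Each derivative of positive order of $f,\sigma,b$ is bounded on each slab, and $\beta,\gamma$ are tame.
\item[\textup{(A2)}] \emph{Fast contraction.} On each slab there is $\kappa>0$ such that $z^\top D_yb\,z\le-\kappa|z|^2$ for all $z\in\R^n$.
\end{enumerate}
\end{assumption}

Contraction enters mainly through the following estimate.

\begin{lemma}
\label{lem:fast}
Let $\dd\sy_t=\varepsilon^{-1}(J_t\sy_t+F_t)\dd t+\varepsilon^{-1/2}\widetilde F_t\dd W_t$ for $t\ge s$. Suppose that the coefficients are adapted, $J$ is bounded, and $z^\top J_tz\le-\kappa|z|^2$ for all $z$. Then for $p\ge2$,
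\[
 \|\sy_t\|_p^2\le e^{-\kappa(t-s)/\varepsilon}\|\sy_s\|_p^2
 +\frac{C}{\varepsilon}\int_s^te^{-\kappa(t-t')/\varepsilon}
 \big(\|F_{t'}\|_p^2+\|\widetilde F_{t'}\|_p^2\big)\dd t' .
\]
\end{lemma}

\begin{proof}
It\^o's formula for $|\sy|^p$ and H\"older's inequality give
\[
 \varepsilon\frac{\dd}{\dd t}\|\sy_t\|_p^2
 \le-2\kappa\|\sy_t\|_p^2+2\|\sy_t\|_p\|F_t\|_p+(p-1)\|\widetilde F_t\|_p^2 .
\]
Young's and Gronwall's inequalities finish the proof.
\end{proof}

Let $\cL_x^F=b\cdot\nabla_y+\frac12\tau\tau^\top:D_y^2$ and $\cL^S=f\cdot\nabla_x+\frac12\sigma\sigma^\top:D_x^2$. The next statement is of a standard type \cite{PV}, and under contraction it has a short proof.

\begin{proposition}
\label{prop:corrector}
Under Assumption~\ref{ass:coef}, the diffusion generated by $\cL_x^F$ has a unique invariant law $\mu_x$. The average $\bar v(x):=\mu_x(v(x,\cdot))$ is smooth, and there is a tame $\chi$ with $-\cL_x^F\chi=v-\bar v$.
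\end{proposition}

\begin{proof}
Work on a slab, and let $Y^{x,y}$ be the diffusion generated by $\cL_x^F$ and started at $y$. By (A2), $y^\top b(x,y)\le-\kappa|y|^2+C|y|$. Hence for small $c>0$,
\begin{equation}
 \cL_x^Fe^{c|y|^2}\le-e^{c|y|^2}+C .
 \label{eq:lyap}
\end{equation}
Also $|Y_t^{x,y}-Y_t^{x,y'}|\le e^{-\kappa t}|y-y'|$. These facts give existence and uniqueness of $\mu_x$, a Gaussian moment for it, and $\sup_t\E e^{a|Y_t^{x,y}|}\le C_ae^{a|y|}$ for every $a>0$.

Each derivative of $Y^{x,y}$ in $(x,y)$ of positive order solves an equation as in Lemma~\ref{lem:fast}, with $\varepsilon=1$ and $J=D_yb$. The forcing $F$ is a sum of products of a bounded function and derivatives of $Y^{x,y}$ of lower positive order, and $\widetilde F$ is bounded. If at least one differentiation is in $y$, then $\widetilde F=0$ and every product contains a factor differentiated in $y$. By induction on the order, all these derivatives are bounded in every $L^p$ uniformly in $(t,y)$, and those involving $y$ decay exponentially in $t$.

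Put $\phi_t(x,y)=\E v(x,Y_t^{x,y})$. Every term of $\partial_t\phi_t=\cL_x^F\phi_t$ contains a $y$-derivative of $\phi_t$. So $\partial_t\phi_t$ and each of its derivatives in $(x,y)$ is bounded by $Ce^{-ct}e^{C|y|}$. It follows that $\bar v=v+\int_0^\infty\partial_t\phi_t\dd t$ is smooth and that
\[
 \chi:=\int_0^\infty(\phi_t-\bar v)\dd t=-\int_0^\infty t\,\partial_t\phi_t\dd t
\]
is tame. Finally, $\cL_x^F\chi=\int_0^\infty\partial_t\phi_t\dd t=\bar v-v$.
\end{proof}

\subsection{Effective Covariance, Riccati Equation, and Filter}

Freeze the slow state at $x$. Let $\bar Y$ be the stationary solution of $\dd\bar Y_t=\varepsilon^{-1}b(x,\bar Y_t)\dd t+\varepsilon^{-1/2}\tau(x)\dd W_t$, and put $\bar\varrho_t=\eta^{-1/2}\int_{\underline t}^t\gamma(x,\bar Y_s)\dd W_s$. Define
\begin{equation}
 g(x,y,\varrho):=
 \begin{pmatrix}\sigma(x,y)\\ \sqrt{\varepsilon/\eta}\,D_y\chi(x,y)\,\tau(x)+\Lambda(\varrho)\gamma(x,y)\end{pmatrix}
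 \label{eq:g}
\end{equation}
and
\begin{equation}
 G(x)=\begin{pmatrix}\bar a&\bar c\\ \bar c^\top&\bar\Sigma\end{pmatrix}
 :=\frac1h\int_0^h\E\big[gg^\top(x,\bar Y_t,\bar\varrho_t)\big]\dd t .
 \label{eq:G}
\end{equation}
The integrand is $h$-periodic. For $h=0$ it is constant, and $G$ denotes its value. The block $\bar a$ is the averaged diffusivity of $X$. The matrix $\eta\bar\Sigma$ is the noise intensity of the cumulated realized measures, and $\sqrt\eta\,\bar c$ is the covariance rate between the two noises.

\begin{assumption}
\label{ass:info}
The following conditions hold.
\begin{enumerate}
\item[\textup{(B1)}] \emph{Identifiability.} There is a Borel map $\Psi:\R^d\to\R^m$, Lipschitz near each point of $\bar v(\R^m)$, such that $\Psi(\bar v(x))=x$ for all $x$.
\item[\textup{(B2)}] \emph{Nondegeneracy.} For each $R$ there is $c>0$ such that $G(x)\succeq c\Id$ for $|x|\le R$ and all pairs $(\varepsilon,h)$ under consideration.
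\end{enumerate}
\end{assumption}

Proposition~\ref{prop:verify} gives primitive sufficient conditions. By (B1), $B(x):=D_x\bar v(x)$ is injective, so $d\ge m$. Suppressing $x$, put
\begin{equation}
 \cR:=\eta\bar\Sigma+\frac{\delta^2}{12}B\bar aB^\top,
 \qquad
 \widetilde G:=\begin{pmatrix}\bar a&\sqrt\eta\,\bar c/\omega\\ \sqrt\eta\,\bar c^\top/\omega&\cR/\omega^2\end{pmatrix}.
 \label{eq:R}
\end{equation}
Let $P=P(x)$ be the positive definite solution of
\begin{equation}
 (PB^\top+\sqrt\eta\,\bar c)\,\cR^{-1}\,(PB^\top+\sqrt\eta\,\bar c)^\top=\bar a ,
 \label{eq:riccati}
\end{equation}
and set
\begin{equation}
 L:=(PB^\top+\sqrt\eta\,\bar c)\cR^{-1},\qquad
 K:=\delta\big(\Id+\tfrac\delta2LB\big)^{-1}L,\qquad A:=\Id-KB .
 \label{eq:gain}
\end{equation}

\begin{lemma}
\label{lem:riccati}
Under Assumptions~\ref{ass:coef}--\ref{ass:info} and \eqref{eq:window}, the matrices $P$ and $K$ are well defined, and the following statements hold on every ball $|x|\le R$.
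\begin{enumerate}
\item[\textup{(i)}] $c\Id\preceq\widetilde G\preceq C\Id$, $\ c\omega\Id\preceq P\preceq C\omega\Id$, and $\|A^j\|_{\op}\le Ce^{-cj\delta/\omega}$ for $j\ge0$.
\item[\textup{(ii)}] The maps $P/\omega$ and $(\omega/\delta)K$ are bounded and Lipschitz in $x$, uniformly in $\varepsilon,h,\delta$.
\item[\textup{(iii)}] Let $(\Delta_k/\sqrt\delta,\sqrt\delta\,\nu_k/\omega)_{k\ge1}$ be i.i.d.\ $\cN(0,\widetilde G)$, and let $x_0\sim\cN(0,P)$ be independent of them. Put
\begin{equation}
 x_k=x_{k-1}+\Delta_k,\qquad z_k=B\big(x_{k-1}+\tfrac12\Delta_k\big)+\nu_k,\qquad
 e_k=x_k-\sum_{j=1}^kA^{k-j}Kz_j .
 \label{eq:linear}
\end{equation}
Then $e_k$ has covariance $P$ and is uncorrelated with $z_1,\dots,z_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1.} We bound the data of the Riccati equation. By Lemma~\ref{lem:fast}, the stationary frozen solutions at $x$ and $x'$, driven by the same two-sided Brownian motion, differ by $O(|x-x'|)$ in every $L^p$. Since $h\le\eta$, the Burkholder--Davis--Gundy (BDG) inequality gives the same for $\bar\varrho_t$, and also $\|\bar\varrho_t\|_p\lesssim1$. Hence $G$ and $\widetilde G$ are uniformly bounded and Lipschitz. By (B2), for $z=(z_1,z_2)\in\R^m\times\R^d$,
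\[
 z^\top\widetilde Gz\ge c\Big(|z_1|^2+\frac{\eta}{\omega^2}|z_2|^2+\frac{\delta^2}{\omega^2}|B^\top z_2|^2\Big)\ge c'|z|^2 .
\]
The last inequality uses invertibility of $B$ if $d=m$, and $\omega\lesssim\sqrt\eta$ if $d>m$.

\emph{Step 2.} We solve the equation. Write $C_0,\cR_0$ for the upper right and lower right blocks of $\widetilde G$, and set
\[
 J=B^\top\cR_0^{-1}B\succ0,\qquad A_0=C_0\cR_0^{-1}B,\qquad a_0=\bar a-C_0\cR_0^{-1}C_0^\top\succ0 .
\]
For $P_0=P/\omega$, equation \eqref{eq:riccati} reads $P_0JP_0+A_0P_0+P_0A_0^\top=a_0$. An algebraic Riccati equation with $J,a_0\succ0$ has exactly one positive definite solution \cite{LR}. The matrix $F_0:=\omega LB=P_0J+A_0$ satisfies
\begin{equation}
 F_0P_0+P_0F_0^\top=a_0+P_0JP_0\succ0 .
 \label{eq:lyap-ric}
\end{equation}
Its eigenvalues therefore have positive real parts. So $K$ is well defined, and the linearization $\dot P\mapsto F_0\dot P+\dot PF_0^\top$ of the equation is invertible. By the implicit function theorem, $P_0$ and $(\omega/\delta)K$ are smooth functions of $(\widetilde G,B,\delta/\omega)$ for $\widetilde G\succ0$, $B$ injective and $\delta/\omega\in[0,1]$. By Step~1 these arguments stay in a compact set. This proves (ii) and the bounds on $P$.

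Let $F=P^{-1/2}LBP^{1/2}$. By \eqref{eq:lyap-ric}, $F+F^\top\succeq(c/\omega)\Id$, and $\|F\|_{\op}\lesssim1/\omega$. Thus
\[
 |(\Id-\tfrac\delta2F)z|^2=|(\Id+\tfrac\delta2F)z|^2-\delta z^\top(F+F^\top)z
 \le(1-c\delta/\omega)\,|(\Id+\tfrac\delta2F)z|^2 .
\]
Since $P^{-1/2}AP^{1/2}=(\Id-\frac\delta2F)(\Id+\frac\delta2F)^{-1}$, the bound on $A^j$ follows.

\emph{Step 3.} We prove (iii) by induction on $k$, starting from $e_0=x_0$. Put $i_k=B(e_{k-1}+\frac12\Delta_k)+\nu_k$, so that $e_k=e_{k-1}+\Delta_k-Ki_k$. The difference $z_k-i_k$ is a linear function of $z_1,\dots,z_{k-1}$, and these variables are uncorrelated with $e_{k-1},\Delta_k,\nu_k$. Let $\Omega=\Id+\frac\delta2BL$. Using $L\cR=PB^\top+\sqrt\eta\,\bar c$ and $L\cR L^\top=\bar a$, direct expansion gives
\[
 \Var i_k=\delta^{-1}\Omega\cR\Omega^\top,\qquad
 \Cov(e_{k-1}+\Delta_k,i_k)=L\cR\Omega^\top,\qquad K\Omega=\delta L .
\]
Hence $\Cov(e_k,i_k)=0$ and $\Var e_k=P+\delta\bar a-\delta L\cR L^\top=P$.
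\end{proof}

The filter uses the last $N:=\lceil(\omega/\delta)\log^2\eta\rceil$ blocks, whose total length is $T:=N\delta$. For small $\eta$ we have $\omega\le T\le2\omega\log^2\eta\le1$. For $k\ge N$ define a pilot estimate and a linearized filter by
\[
 \hat x_k:=\Psi\Big(\frac1N\sum_{j=0}^{N-1}Z_{k-j}\Big),\qquad
 \cX_k(x):=x+\sum_{j=0}^{N-1}A(x)^jK(x)\big(Z_{k-j}-\bar v(x)\big).
\]
The Gaussian filter is
\begin{equation}
 \widehat\pi_k:=\cN(\widehat X_k,\widehat P_k),\qquad
 \widehat X_k:=\cX_k(\hat x_k),\qquad \widehat P_k:=P(\hat x_k).
 \label{eq:filter}
\end{equation}
It uses neither the initial law nor the drifts $f$ and $\beta$.

\section{Gaussian Approximation of the Exact Posterior}
\label{sec:theory}

\subsection{Main Theorem}

\begin{theorem}[Bernstein--von Mises theorem for realized measures]
\label{thm:main}
Suppose Assumptions~\ref{ass:coef} and \ref{ass:info} hold. Fix $\alpha\in(0,1/2]$, $R\ge1$ and $\iota\in(0,1)$. There are $C,\eta_0>0$ such that, for all $\varepsilon>0$, $h\ge0$ and $\delta$ satisfying \eqref{eq:window} with $\eta\le\eta_0$, every initial law, and every $k\ge N$,
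\begin{equation}
 \E\|\pi_k-\widehat\pi_k\|_{\TV}
 \le C\Big(\sqrt{\frac{\varepsilon+h}{\delta}}+\sqrt\delta\Big)^{1-\iota}
 +2\,\Prob\big(|X_{t_{k-N}}|+|Y_{t_{k-N}}|>R\big).
 \label{eq:main}
\end{equation}
In particular, if the laws of $(X_t,Y_t)$ are tight over $t\ge0$ and $\varepsilon$, then $\sup_{k\ge N}\E\|\pi_k-\widehat\pi_k\|_{\TV}\to0$ as $\eta\to0$ within \eqref{eq:window}.
\end{theorem}

\begin{corollary}[Efficiency]
\label{cor:eff}
In the setting of Theorem~\ref{thm:main}, let $\vartheta_k$ be the right-hand side of \eqref{eq:main}. For every symmetric convex set $\mathcal C\subset\R^m$ and every estimator $\widetilde X_k$ based on $Z_1,\dots,Z_k$,
\[
 \Prob\big(\widehat P_k^{-1/2}(X_{t_k}-\widetilde X_k)\in\mathcal C\big)\le\cN(0,\Id)(\mathcal C)+\vartheta_k .
\]
For $\widetilde X_k=\widehat X_k$, the left-hand side is at least $\cN(0,\Id)(\mathcal C)-\vartheta_k$.
\end{corollary}

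\begin{proof}
Condition on the observations and replace $\pi_k$ by $\widehat\pi_k$. By Anderson's inequality \cite{Anderson}, translating a symmetric convex set cannot increase its standard Gaussian measure.
\end{proof}

\begin{remark}[Scope]
Tightness holds under the dissipativity and moment conditions (D2)--(D4) of \cite{ZZ}: It\^o's formula bounds first $\E|Y_t|^2$ and then $\E|X_t|^2$, uniformly in $t$ and $\varepsilon$. Assumption~\ref{ass:coef} is more restrictive than the conditions of \cite{ZZ} in asking for contraction, for bounded derivatives of all orders on slabs, and for $\tau$ independent of $y$. It includes the signals used in the experiments there, and it allows $\mu_x$ to depend on $x$. Identifiability is not assumed in \cite{ZZ}, where the posterior does not concentrate.
\end{remark}

\subsection{Conditional Normality on Wiener Space}

We use standard Malliavin calculus for $W$ on $[0,T]$ \cite[Chapters 1--2]{Nualart}. Let $\fH$ be the underlying $L^2$ space, $D$ the derivative and $D^*$ the divergence. The notation $D_s$, with a time index, always refers to this derivative. Recall that $\E\langle DF,u\rangle_{\fH}=\E[F\,D^*u]$, that $D^*u$ is the It\^o integral when $u$ is adapted, and that
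\begin{equation}
 \E|D^*u|^2\le\E\|u\|_{\fH}^2+\E\|Du\|_{\fH\otimes\fH}^2 .
 \label{eq:skorokhod}
\end{equation}

\begin{proposition}
\label{prop:stein}
Let $\zeta_1,\dots,\zeta_{N_0}\in\mathbb D^\infty$ and $u_1,\dots,u_{N_0}\in\mathbb D^\infty(\fH)$. Put
\[
 \sE_{ij}=\langle D\zeta_i,u_j\rangle_{\fH}-\mathbf 1_{i=j},\qquad
 \cE=\|\sE\|_{\op}+\big\|(\|D\sE_{ij}\|_{\fH})_{i,j}\big\|_{\op}.
\]
Let $\cU$ be a random variable such that, almost surely,
\[
 \Big\|\sum_ja_ju_j\Big\|_{\fH}+\Big\|\sum_ja_jDu_j\Big\|_{\fH\otimes\fH}\le\cU|a|\qquad\text{for all }a\in\R^{N_0}.
\]
Let $U\in\R^{N_0\times m}$ be deterministic with $U^\top U=\Id$, and set $\xi=U^\top\zeta$ and $\zeta^\perp=\zeta-U\xi$. Then
\[
 \E\big\|\Law(\xi\mid\zeta^\perp)-\cN(0,\Id)\big\|_{\TV}
 \le C_m\Big(\E\big|U^\top(\zeta-D^*u)\big|+\big\|\cE(1+\cU+|\xi|)\big\|_2\Big),
\]
where $D^*u=(D^*u_j)_j$ and $C_m$ depends only on $m$.
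\end{proposition}

\begin{proof}
\emph{Step 1.} We construct directions that do not move $\zeta^\perp$. Choose a smooth function $\psi_0$ on $N_0\times N_0$ matrices with values in $[0,1]$, which equals $1$ at $0$, vanishes on $\{\|\cdot\|_{\op}\ge1/2\}$, and is $4$-Lipschitz for $\|\cdot\|_{\op}$. It can be obtained by mollifying a piecewise linear function of the operator norm. Put
\[
 \psi=\psi_0(\sE),\qquad \Theta=\psi\,(\Id+\sE)^{-1},\qquad V_a=\sum_j(\Theta U)_{ja}\,u_j\quad(1\le a\le m),
\]
with $\Theta=0$ where $\psi=0$. Then $\langle D\zeta_i,V_a\rangle_{\fH}=\psi U_{ia}$, and therefore
\begin{equation}
 \langle D\xi_{a'},V_a\rangle_{\fH}=\psi\mathbf 1_{a=a'},\qquad \langle D\zeta_i^\perp,V_a\rangle_{\fH}=0 .
 \label{eq:exact}
\end{equation}

\emph{Step 2.} We estimate their divergence. Fix $a$, let $U_a$ be the corresponding column of $U$, and write
\[
 V_a=\sum_jU_{ja}u_j+w_a,\qquad w_a=\sum_j\phi_ju_j,\qquad \phi=(\Theta-\Id)U_a .
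\]
We have $1-\psi\le4\cE$, and $\|(\Id+\sE)^{-1}\|_{\op}\le2$ when $\|\sE\|_{\op}\le1/2$. Hence $|\phi|\le12\cE$. On the set $\{\|\sE\|_{\op}\le1/2\}$,
\[
 D\phi=(D\psi)(\Id+\sE)^{-1}U_a-\psi(\Id+\sE)^{-1}(D\sE)(\Id+\sE)^{-1}U_a ,
\]
and $D\phi=0$ elsewhere. The derivative of $\sE$ in a unit direction of $\fH$ is dominated entrywise by $(\|D\sE_{ij}\|_{\fH})$, so $\|D\psi\|_{\fH}\le4\cE$. For any vector $z$, the triangle inequality gives $\sum_i\|\sum_jD\sE_{ij}z_j\|_{\fH}^2\le\cE^2|z|^2$. Thus $(\sum_j\|D\phi_j\|_{\fH}^2)^{1/2}\le12\cE$.

Now $Dw_a=\sum_jD\phi_j\otimes u_j+\sum_j\phi_jDu_j$. Expanding the $D\phi_j$ in an orthonormal basis of $\fH$ and using the definition of $\cU$, we obtain $\|Dw_a\|_{\fH\otimes\fH}\le24\,\cU\cE$. Also $\|w_a\|_{\fH}\le12\,\cU\cE$. By \eqref{eq:skorokhod},
\begin{equation}
 \|D^*w_a\|_2\le36\|\cU\cE\|_2 .
 \label{eq:div-w}
\end{equation}

\emph{Step 3.} We apply Stein's equation. Let $\varphi\in C_c^\infty(\R^m\times\R^{N_0})$ with $|\varphi|\le1$. With $\mathsf g\sim\cN(0,\Id)$, put $\bar\varphi(z)=\E\varphi(\mathsf g,z)$ and
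\[
 \Phi(x,z)=-\int_0^\infty\nabla_x\,\E\varphi\big(e^{-t}x+\sqrt{1-e^{-2t}}\,\mathsf g,\,z\big)\dd t .
\]
This is a smooth field with bounded derivatives, and $\operatorname{div}_x\Phi-x\cdot\Phi=\varphi-\bar\varphi$. Gaussian integration by parts gives $|\Phi|\le\int_0^\infty e^{-t}(1-e^{-2t})^{-1/2}\dd t\le2$. Evaluate all functions at $(\xi,\zeta^\perp)$. The chain rule and \eqref{eq:exact} give $\sum_a\langle D\Phi_a,V_a\rangle_{\fH}=\psi\operatorname{div}_x\Phi$, with no derivative in $z$. By duality,
\[
 \E[\psi(\varphi-\bar\varphi)]=\E[\Phi\cdot(D^*V-\psi\xi)],\qquad
 D^*V-\psi\xi=D^*w-U^\top(\zeta-D^*u)+(1-\psi)\xi .
\]
Together with \eqref{eq:div-w} and $1-\psi\le4\cE$, this bounds $|\E(\varphi-\bar\varphi)|$ by the asserted right-hand side. The supremum of $|\E(\varphi-\bar\varphi)|$ over $\varphi$ is $\|\Law(\xi,\zeta^\perp)-\cN(0,\Id)\otimes\Law(\zeta^\perp)\|_{\TV}$. By disintegration, this equals the asserted left-hand side.
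\end{proof}

\subsection{Localization and Malliavin Derivative Bounds}
\label{subsec:local}

Until the last step of the proof of Theorem~\ref{thm:main}, we work on $[0,T]$ with a deterministic initial state $(\theta,y_0)$, where $|\theta|+|y_0|\le R$. All bounds are uniform in this state. As in \cite{ZZ}, we compose the slow argument of each coefficient with a smooth bounded map that has bounded derivatives and is the identity on $\{|x|\le R+2\}$. We do the same to $\bar v$ and $\chi$, and keep the notation. Then (A1), (A2) and Proposition~\ref{prop:corrector} hold uniformly in $x\in\R^m$. By \eqref{eq:lyap} and the BDG inequality,
\begin{equation}
 \sup_{t\le T}\E e^{c|Y_t|^2}\lesssim1,\qquad
 \Big\|\sup_{t\le T}|X_t-\theta|\Big\|_p\lesssim\sqrt T,\qquad \sup_{t\le T}\|\varrho_t\|_p\lesssim1 .
 \label{eq:moments}
\end{equation}
The localized equations for $(X,Y)$ have smooth coefficients with bounded derivatives. Together with \eqref{eq:moments}, this places all the variables differentiated below in $\mathbb D^\infty$.

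For a random quantity $F$ and a number $a>0$, write $F\prec a$ if $\|F\|_p\le C_{p,\iota'}\eta^{-\iota'}a$ for all $p\ge2$ and $\iota'>0$. Write $F=O(\eta^\infty)$ if $F\prec\eta^j$ for all $j$. For example, $T\prec\omega$. A uniform bound $F_i\prec a$ for at most $\eta^{-2}$ variables implies $\max_i|F_i|\prec a$, as one sees by taking $p$ large. Note that $N\le1/\eta$.

For $p\ge2$ define
\[
 \sn F_p^2:=\|F\|_p^2+\int_0^T\|D_sF\|_p^2\dd s .
\]
By Minkowski's inequality, $\sn F_p$ dominates the $L^p$ norm of $\|DF\|_{\fH}$. For adapted $a$ we have $D_s\int a\dd W=a_s+\int D_sa_t\dd W_t$. The H\"older, Minkowski and BDG inequalities therefore give
\begin{equation}
 \sn{F_1F_2}_p\lesssim\sn{F_1}_{2p}\sn{F_2}_{2p},\qquad
 \sn{\textstyle\int a\dd t}_p\le\int\sn{a_t}_p\dd t,\qquad
 \sn{\textstyle\int a\dd W}_p^2\lesssim\int\sn{a_t}_p^2\dd t .
 \label{eq:rules}
\end{equation}
For a direction $u$, write $F'=\langle DF,u\rangle_{\fH}$. If $u$ is adapted, the stochastic Fubini theorem gives
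\begin{equation}
 \Big(\int a\dd W\Big)'=\int a_tu_t\dd t+\int a_t'\dd W_t .
 \label{eq:commute}
\end{equation}
Finally, for a small $c>0$ put
\[
 \fk(t)=\varepsilon^{-1/2}e^{-ct/\varepsilon}+\eta^{-1/2}e^{-ct/\eta},\qquad
 \lambda_{kl}=\begin{cases}r,&k-l\in\{0,1\},\\ \sqrt\delta,&\text{otherwise}.\end{cases}
\]
On $(0,\infty)$ we have $\|\fk\|_{L^1}\lesssim\sqrt\eta$ and $\|\fk\|_{L^2}\lesssim1$.

\begin{lemma}
\label{lem:derivatives}
For every $p\ge2$ and $s\le t\le T$,
\begin{equation}
 \|D_sX_t\|_p\lesssim1,\qquad \|D_sY_t\|_p+\|D_s\varrho_t\|_p\lesssim1+\fk(t-s).
 \label{eq:first-der}
\end{equation}
Let $u\in\mathbb D^\infty(\fH)$ be adapted and supported in $I_l$. Suppose that $\|u_t\|_p\lesssim\delta^{-1/2}$ and $\|D_su_t\|_p\lesssim\delta^{-1/2}(1+\fk(t-s))$ for all $p$. Then for $l\le k\le N$ and $t\in[t_{k-1},t_k]$,
\begin{equation}
 \sn{X_t'}_p\lesssim\sqrt\delta,\qquad \sn{Y_t'}_p+\sn{\varrho_t'}_p\lesssim\lambda_{kl}.
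 \label{eq:second-der}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1.} We estimate the linearized system. With subscripts denoting Jacobians along $(X,Y)$, consider on $[s,T]$
\begin{equation}
\begin{aligned}
 \dd\sx&=(f_x\sx+f_y\sy+F^0)\dd t+(\sigma_x\sx+\sigma_y\sy+F^1)\dd W,\\
 \dd\sy&=\varepsilon^{-1}(b_x\sx+b_y\sy+F^2)\dd t+\varepsilon^{-1/2}(\tau_x\sx+F^3)\dd W .
\end{aligned}
\label{eq:lin-system}
\end{equation}
Put $F(t)^2=\sum_{i=1}^3\|F_t^i\|_p^2$ and
\[
 \mathcal A^2=\|\sx_s\|_p^2+\varepsilon\|\sy_s\|_p^2+\Big(\int_s^T\|F_t^0\|_p\dd t\Big)^2+\int_s^TF(t)^2\dd t .
\]
Integrating the bound of Lemma~\ref{lem:fast} in time gives $\int_s^t\|\sy\|_p^2\lesssim\mathcal A^2+\int_s^t\|\sx\|_p^2$. The BDG inequality gives $\|\sx_t\|_p^2\lesssim\mathcal A^2+\int_s^t(\|\sx\|_p^2+\|\sy\|_p^2)$. Gronwall's inequality, followed by Lemma~\ref{lem:fast} again, yields
\begin{equation}
 \|\sx_t\|_p\lesssim\mathcal A,\qquad
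 \|\sy_t\|_p^2\lesssim e^{-\kappa(t-s)/\varepsilon}\|\sy_s\|_p^2+\mathcal A^2
 +\frac1\varepsilon\int_s^te^{-\kappa(t-t')/\varepsilon}F(t')^2\dd t' .
 \label{eq:lin-bound}
\end{equation}

\emph{Step 2.} We prove \eqref{eq:first-der}. The pair $(D_sX,D_sY)$ solves \eqref{eq:lin-system} without forcing, starting from $(\sigma,\varepsilon^{-1/2}\tau)$. Thus $\mathcal A\lesssim1$, and \eqref{eq:lin-bound} gives
\[
 \|D_sX_t\|_p\lesssim1,\qquad \|D_sY_t\|_p\lesssim1+\varepsilon^{-1/2}e^{-c(t-s)/\varepsilon}.
\]
The second bound also holds for any tame function of $(X_t,Y_t)$. Next,
\[
 \sqrt\eta\,D_s\varrho_t=\gamma_s\mathbf 1_{s>\underline t}
 +\int_{\underline t\vee s}^t\big(D_s\beta_{t'}\dd t'+D_s\gamma_{t'}\dd W_{t'}\big).
\]
The $L^p$ norm of the right-hand side is at most $C(\sqrt h+e^{-c(\underline t-s)_+/\varepsilon})$. Since $(\underline t-s)_+/\varepsilon\ge(t-s)/\eta-1$, the bound on $D_s\varrho_t$ follows.

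\emph{Step 3.} We bound the directional derivatives in $L^p$. By \eqref{eq:commute}, $(X',Y')$ solves \eqref{eq:lin-system} from zero initial data, with $F^0=\sigma u$, $F^2=\sqrt\varepsilon\,\tau u$ and $F^1=F^3=0$. Here $\mathcal A^2\lesssim\delta+\varepsilon\lesssim\delta$. For $c<\kappa/2$ we obtain
\[
 \|X_t'\|_p\lesssim\sqrt\delta,\qquad
 \|Y_t'\|_p\lesssim\lambda(t):=\sqrt\delta+\sqrt{\varepsilon/\delta}\;e^{-c(t-t_l)_+/\varepsilon}\,\mathbf 1_{t\ge t_{l-1}} .
\]
Note that $\int_0^T\lambda(t)^2\dd t\lesssim\delta$.

\emph{Step 4.} We bound their Malliavin derivatives. For fixed $s$, the pair $(D_sX',D_sY')$ solves \eqref{eq:lin-system} on $[s,T]$ with
\[
 \sx_s=(\sigma_xX'+\sigma_yY')_s,\qquad \sy_s=\varepsilon^{-1/2}(\tau_xX')_s .
\]
The forcing terms are products of $D_s$ of a Jacobian with $X'$ or $Y'$. In addition, $F^0$ contains $D_s(\sigma u)$ and $F^2$ contains $\sqrt\varepsilon\,D_s(\tau u)$. By Steps~2 and 3, $\|\sx_s\|_p\lesssim\lambda(s)$, $\varepsilon\|\sy_s\|_p^2\lesssim\delta$, and
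\[
 \|F_t^0\|_p\lesssim(1+\fk(t-s))\big(\lambda(t)+\delta^{-1/2}\mathbf 1_{I_l}(t)\big),\qquad
 F(t)\lesssim(1+\fk(t-s))\lambda(t).
\]
We have $\int_0^t(1+\fk(t-s))^2\dd s\lesssim1$. Minkowski's inequality for the term containing $F^0$, and Fubini's theorem for the term containing $F$, therefore give $\int_0^T\mathcal A^2\dd s\lesssim\delta$. Integrating the squared bounds \eqref{eq:lin-bound} over $s$, we find
\[
 \int_0^t\|D_sX_t'\|_p^2\dd s\lesssim\delta,\qquad
 \int_0^t\|D_sY_t'\|_p^2\dd s\lesssim\delta+\frac1\varepsilon\int_0^te^{-\kappa(t-t')/\varepsilon}\lambda(t')^2\dd t'\lesssim\lambda(t)^2 .
\]
Always $\lambda(t)\le r$. For $t\ge t_{l+1}$ we have $\lambda(t)\lesssim\sqrt\delta$, because $\delta/\varepsilon\ge\eta^{-\alpha}$. This proves \eqref{eq:second-der} for $X'$ and $Y'$.

Finally, $\sqrt\eta\,\varrho_t'=\int_{\underline t}^t\{(\gamma u+\beta')\dd s+\gamma'\dd W_s\}$, and $[\underline t,t]\subset[t_{k-1},t_k]$. By the chain rule and \eqref{eq:rules},
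\[
 \sn{\varrho_t'}_p\lesssim\eta^{-1/2}\big(h\delta^{-1/2}\mathbf 1_{k=l}+\sqrt h\,\lambda_{kl}\big)\lesssim\lambda_{kl}.\qedhere
\]
\end{proof}

\subsection{The Normalized Blocks}

From now on, $B,G,\widetilde G,P,K,A$ without an argument are evaluated at $\theta$. For $1\le k\le N$ define
\begin{equation}
\begin{gathered}
 \Delta_k=X_{t_k}-X_{t_{k-1}},\qquad z_k=Z_k-\bar v(\theta),\qquad
 \nu_k=z_k-B\big(X_{t_{k-1}}-\theta+\tfrac12\Delta_k\big),\\
 \zeta_k=\widetilde G^{-1/2}\begin{pmatrix}\Delta_k/\sqrt\delta\\ \sqrt\delta\,\nu_k/\omega\end{pmatrix}\in\R^{m+d}.
\end{gathered}
\label{eq:zeta}
\end{equation}
These variables obey the relations \eqref{eq:linear} exactly, with $x_k=X_{t_k}-\theta$, although they need not be Gaussian or independent.

Apply It\^o's formula to $\varepsilon\chi(X_t,Y_t)$ and insert the result in \eqref{eq:obs-ito}. This gives
\begin{equation}
 \delta Z_k=\int_{I_k}\bar v(X_t)\dd t+\sqrt\eta\int_{I_k}\big(q_t\dd t+g_t^Z\dd W_t\big)
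 -\varepsilon\big[\chi(X_t,Y_t)\big]_{t_{k-1}}^{t_k},
 \label{eq:Z-expansion}
\end{equation}
where, with all coefficients evaluated at $(X_t,Y_t)$,
\begin{align*}
 q_t&=\Lambda(\varrho_t)\beta+\sqrt{\varepsilon/\eta}\,(\sigma\tau^\top):D_xD_y\chi+\varepsilon\eta^{-1/2}\cL^S\chi,\\
 g_t^Z&=\Lambda(\varrho_t)\gamma+\sqrt{\varepsilon/\eta}\,D_y\chi\,\tau+\varepsilon\eta^{-1/2}D_x\chi\,\sigma .
\end{align*}
Let $g_t$ be the matrix with block rows $\sigma(X_t,Y_t)$ and $g_t^Z$. It differs from $g(X_t,Y_t,\varrho_t)$ by $O(\sqrt\varepsilon)$ in every $L^p$.

Put $\bar t_k=t_k-\delta/2$ and
\[
 H_t=\bar v(X_t)-\bar v(\theta)-B(X_t-\theta),\qquad
 \Xi_k(t)=\begin{pmatrix}\Id&0\\ (\bar t_k-t)B/\omega&(\sqrt\eta/\omega)\Id\end{pmatrix}.
\]
The matrix $\Xi_k$ is uniformly bounded on $I_k$, and
\begin{equation}
 \frac1\delta\int_{I_k}\Xi_kG\,\Xi_k^\top\dd t=\widetilde G .
 \label{eq:twelve}
\end{equation}
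This identity is the origin of the factor $1/12$ in \eqref{eq:R}. Since $\int_{I_k}(X_t-X_{t_{k-1}}-\frac12\Delta_k)\dd t=\int_{I_k}(\bar t_k-t)\dd X_t$, equation \eqref{eq:Z-expansion} becomes
\begin{equation}
 \zeta_k=\int u_k(t)\dd W_t+\rho_k,\qquad
 u_k(t)=\delta^{-1/2}\widetilde G^{-1/2}\,\Xi_k(t)\,g_t\,\mathbf 1_{I_k}(t),
 \label{eq:decomp}
\end{equation}
with remainder
\begin{equation}
 \widetilde G^{1/2}\rho_k=\frac1{\sqrt\delta}\int_{I_k}\bigg\{\Xi_k(t)\binom{f(X_t,Y_t)}{q_t}+\binom0{H_t/\omega}\bigg\}\dd t
 -\frac{\varepsilon}{\omega\sqrt\delta}\binom0{[\chi]_{t_{k-1}}^{t_k}} .
 \label{eq:rho}
\end{equation}
Stack the $\zeta_k$ into $\zeta\in\R^{N_0}$, where $N_0=N(m+d)$. Take the rows of the $u_k$ as the directions in Proposition~\ref{prop:stein}. Then $\zeta-D^*u=(\rho_k)_k$.

\begin{proposition}
\label{prop:blocks}
With these choices, $\cE\prec r$, and one can take $\cU\prec1$. Moreover,
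\begin{equation}
 \max_{j\le N}\Big|\sum_{k\le j}\rho_k\Big|\prec r,\qquad
 \max_{j\le N}\Big|\sum_{k\le j}\zeta_k\Big|\prec\sqrt{\omega/\delta},\qquad
 \max_{j\le N}\Big|\delta\sum_{k\le j}z_k\Big|\prec\omega^{3/2}.
 \label{eq:partial}
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1.} We bound $\cU$ and the partial sums. Both $g_t$ and $q_t$ are affine in $\varrho_t$, with uniformly tame coefficients. By \eqref{eq:moments} and \eqref{eq:first-der}, they are bounded in every $L^p$, and $\|D_sg_t\|_p\lesssim1+\fk(t-s)$. So the rows of $u_l$ satisfy the hypotheses of Lemma~\ref{lem:derivatives}. For different $k$, the functions $u_k(t)$ have disjoint supports in $t$, and so do the functions $D_su_k(t)$. We may therefore take
\[
 \cU=C\max_k\big(\|u_k\|_{\fH}+\|Du_k\|_{\fH\otimes\fH}\big)\prec1 .
\]

In \eqref{eq:rho}, $\|H_t\|_p\lesssim T$ and the corrector terms telescope. Since $\varepsilon\le\omega^2$,
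\[
 \Big\|\sum_{k\le j}\rho_k\Big\|_p\lesssim\frac{T+T^2/\omega+\varepsilon/\omega}{\sqrt\delta}\prec\frac\omega{\sqrt\delta}=r .
\]
The partial sums of the It\^o integrals in \eqref{eq:decomp} have $L^p$ norm $O(\sqrt N)$, and $r\le\sqrt{\omega/\delta}$. This gives the second bound in \eqref{eq:partial}. By \eqref{eq:zeta} and \eqref{eq:moments}, it follows that
\[
 \delta\sum_{k\le j}z_k\prec T^{3/2}+\omega\sqrt\delta\,\sqrt{\omega/\delta}\prec\omega^{3/2}.
\]

\emph{Step 2.} We show that the matrix $\Gamma_k:=\int u_ku_k^\top\dd t$ satisfies
\begin{equation}
 \sn{\Gamma_k-\Id}_p\lesssim\sqrt T+\sqrt{\eta/\delta}\prec r .
 \label{eq:lln}
\end{equation}
First, $\|D_s\Gamma_k\|_p\lesssim1+\delta^{-1}\int_{I_k}\fk(t-s)\mathbf 1_{t\ge s}\dd t$. Young's convolution inequality gives
\[
 \int_0^T\|D_s\Gamma_k\|_p^2\dd s\lesssim T+\delta^{-1}\|\fk\|_{L^1}^2\lesssim T+\eta/\delta .
\]
By the Clark--Ocone formula and the BDG inequality, $\|\Gamma_k-\E\Gamma_k\|_p^2$ has the same bound.

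To compute the mean, drive the stationary frozen process $\bar Y$ at $x=\theta$ by the same $W$, with an independent initial value. Apply Lemma~\ref{lem:fast} to $Y-\bar Y$, with $J_t$ the average of $D_yb(X_t,\cdot)$ along the segment from $\bar Y_t$ to $Y_t$. Both forcing terms are $O(|X_t-\theta|)$, so $\|Y_t-\bar Y_t\|_p\lesssim\sqrt T+e^{-ct/\varepsilon}$. The BDG inequality then gives
\[
 \|\varrho_t-\bar\varrho_t\|_p\lesssim\sqrt h+\sqrt T+e^{-c\underline t/\varepsilon}\lesssim\sqrt T+e^{-ct/\eta}.
\]
Consequently
\[
 \big|\E[g_tg_t^\top]-\E[gg^\top(\theta,\bar Y_t,\bar\varrho_t)]\big|\lesssim\sqrt T+e^{-ct/\eta}.
\]
The second expectation has average $G$ on every mesh interval, and equals $G$ if $h=0$. On a mesh interval, $\Xi_k$ varies by $O(h/\delta)$. By \eqref{eq:twelve}, $|\E\Gamma_k-\Id|\lesssim\sqrt T+\eta/\delta$. This proves \eqref{eq:lln}.

\emph{Step 3.} We bound $\cE$. Let $\sE_{kl}$ be the $(m+d)\times(m+d)$ block of $\sE$ that pairs $\zeta_k$ with the rows of $u_l$. It vanishes for $l>k$, since $\zeta_k$ is $\cF_{t_k}$-measurable. Let $l\le k$, and let a prime denote differentiation along a row of $u_l$. By \eqref{eq:commute}, the corresponding column of $\sE_{kl}-(\Gamma_k-\Id)\mathbf 1_{k=l}$ equals
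\[
 \int u_k'(t)\dd W_t+\rho_k' .
\]
On $[t_{k-1},t_k]$, the chain rule, \eqref{eq:rules} and Lemma~\ref{lem:derivatives} bound $g_t'$, $q_t'$, $f'$ and $\chi'$ by $C\lambda_{kl}$ in the norm $\sn\cdot_p$. Also $H_t'=(D_x\bar v(X_t)-B)X_t'$ and $\sn{D_x\bar v(X_t)-B}_p\lesssim\sqrt T$, so $\sn{H_t'}_p\lesssim\sqrt{T\delta}$. Hence
\[
 \sn{\textstyle\int u_k'\dd W}_p\lesssim\lambda_{kl},\qquad
 \sn{\rho_k'}_p\lesssim\Big(\sqrt\delta+\frac\varepsilon{\omega\sqrt\delta}\Big)\lambda_{kl}+\frac{\delta\sqrt T}\omega\prec\lambda_{kl}.
\]
Here we used $\varepsilon\le\omega\sqrt\delta$ and $\delta/\sqrt\omega\le\sqrt\delta$. With \eqref{eq:lln}, this gives
\[
 \max_{k,l}\frac{|\sE_{kl}|+\|D\sE_{kl}\|_{\fH}}{\lambda_{kl}}\prec1 .
\]
Every row sum and column sum of $(\lambda_{kl})$ is at most $2r+N\sqrt\delta=2r+T/\sqrt\delta\prec r$. Schur's test now gives $\cE\prec r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

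\begin{proof}[Proof of Theorem~\ref{thm:main}]
Steps 1--3 concern the localized system on $[0,T]$, started at $(\theta,y_0)$. Write $z=(z_1,\dots,z_N)$.

\emph{Step 1.} We choose the matrix $U$. The relations \eqref{eq:linear} imply
\[
 e_k=Ae_{k-1}+\mathsf C\zeta_k,\qquad
 \mathsf C:=\sqrt\delta\,\big(\Id-\tfrac12KB,\ -\tfrac\omega\delta K\big)\widetilde G^{1/2},\qquad
 \|\mathsf C\|_{\op}\lesssim\sqrt\delta .
\]
In our model $e_0=0$ and $e_N=X_T-\cX_N(\theta)$. Thus there are deterministic matrices $\mathbf W$ and $\mathbf O$ such that
\[
 X_T-\cX_N(\theta)=\mathbf W^\top\zeta=\sum_{k=1}^NA^{N-k}\mathsf C\zeta_k,\qquad z=\mathbf O\zeta .
\]
To study these matrices, pass to the Gaussian model of Lemma~\ref{lem:riccati}(iii). There $\zeta$ is standard normal, $e_N=A^Nx_0+\mathbf W^\top\zeta$, and $z_k=Bx_0+(\mathbf O\zeta)_k$. The lemma yields the matrix identities
\[
 \mathbf W^\top\mathbf W=P-A^NP(A^N)^\top,\qquad (\mathbf O\mathbf W)_k=-BP(A^N)^\top\quad(1\le k\le N).
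\]
Moreover, $z$ is $(\nu_k)_k$ plus a linear function of $(\Delta_k)_k$. Since $\widetilde G\succeq c\Id$, it follows that $\mathbf O\mathbf O^\top\succeq c(\omega^2/\delta)\Id$.

By the choice of $N$, $\|A^N\|_{\op}\lesssim e^{-c\log^2\eta}=O(\eta^\infty)$. Let $\Pi=\Id-\mathbf O^\top(\mathbf O\mathbf O^\top)^{-1}\mathbf O$ be the orthogonal projection onto $\ker\mathbf O$. The identities above give
\[
 (\Id-\Pi)\mathbf W=O(\eta^\infty),\qquad P_*:=\mathbf W^\top\Pi\mathbf W=P+O(\eta^\infty).
\]
Put $U=\Pi\mathbf WP_*^{-1/2}$. Then $U^\top U=\Id$ and $\mathbf OU=0$.

Return now to the variables \eqref{eq:zeta}. With $\xi=U^\top\zeta$, we have $z=\mathbf O\zeta^\perp$ and
\begin{equation}
 X_T=\cX_N(\theta)+\mathbf W^\top(\Id-\Pi)\zeta+P_*^{1/2}\xi .
 \label{eq:XT}
\end{equation}
The first two terms are functions of $z$, and the second is $O(\eta^\infty)$.

\emph{Step 2.} We apply the conditional normality bound. By Lemma~\ref{lem:riccati},
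\[
 \sum_{j\ge0}\|A^{j+1}-A^j\|_{\op}\lesssim\frac\delta\omega\sum_{j\ge0}e^{-cj\delta/\omega}\lesssim1 .
\]
Summation by parts therefore gives, for any vector $a=(a_k)_{k\le N}$,
\[
 |P_*^{-1/2}\mathbf W^\top a|\lesssim\sqrt{\delta/\omega}\;\max_{j\le N}\Big|\sum_{k\le j}a_k\Big| .
\]
Since $U^\top=P_*^{-1/2}\mathbf W^\top+O(\eta^\infty)$, the bounds \eqref{eq:partial} show that $U^\top(\zeta-D^*u)\prec r$ and $\xi\prec1$. Apply Propositions~\ref{prop:stein} and \ref{prop:blocks}. As $z$ is a function of $\zeta^\perp$, they give $\E\|\Law(\xi\mid z)-\cN(0,\Id)\|_{\TV}\prec r$.

We shall use the elementary bound
\begin{equation}
 \|\cN(a_1,P_1)-\cN(a_2,P_2)\|_{\TV}
 \le C_m\Big(|P_1^{-1/2}(a_1-a_2)|+\|P_1^{-1/2}P_2P_1^{-1/2}-\Id\|_{\op}\Big).
 \label{eq:gauss-tv}
\end{equation}
It follows from Pinsker's inequality when the bracket is small and is trivial otherwise. From \eqref{eq:XT} we conclude that
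\begin{equation}
 \E\big\|\Law(X_T\mid z)-\cN(\cX_N(\theta),P(\theta))\big\|_{\TV}\prec r .
 \label{eq:oracle}
\end{equation}

\emph{Step 3.} We replace $\theta$ by the pilot estimate. By (B1) and compactness, there is $c_0>0$, independent of $\theta$, such that on the event $\Omega_0=\{|N^{-1}\sum_kz_k|\le c_0\}$ we have
\[
 |\hat x_N-\theta|\le C\Big|N^{-1}\sum_kz_k\Big|\le1 .
\]
By \eqref{eq:partial}, $\Prob(\Omega_0^c)=O(\eta^\infty)$ and $\mathbf 1_{\Omega_0}|\hat x_N-\theta|\prec\sqrt\omega$.

Let $|x-\theta|\le1$ and $w_j(x)=A(x)^jK(x)$. Then $\sum_j\|w_j(x)\|_{\op}\lesssim1$ and $\sum_{j<N}w_j(x)B(x)=\Id-A(x)^N$. Expanding $\bar v(\theta)$ about $x$ gives
\[
 \cX_N(x)-\cX_N(\theta)=\sum_{j<N}\big(w_j(x)-w_j(\theta)\big)z_{N-j}+O(|x-\theta|^2)+O(\eta^\infty).
\]
By Lemma~\ref{lem:riccati} and telescoping, for $j\le N$,
\[
 \|A(x)^j-A(\theta)^j\|_{\op}\lesssim j(\delta/\omega)|x-\theta|\lesssim|x-\theta|\log^2\eta .
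\]
So when the argument moves from $\theta$ to $x$, the weight $w_j$ changes by at most $C(\delta/\omega)|x-\theta|\log^2\eta$. Its increment $w_{j+1}-w_j=-A^jKBK$ changes by at most $C(\delta/\omega)^2|x-\theta|\log^2\eta$. Summation by parts yields the pathwise bound
\[
 \Big|\sum_{j<N}\big(w_j(x)-w_j(\theta)\big)z_{N-j}\Big|
 \lesssim\frac{|x-\theta|\log^4\eta}{\omega}\,\max_{j\le N}\Big|\delta\sum_{k\le j}z_k\Big| .
\]
This holds for all such $x$ at once, so we may take $x=\hat x_N$. By \eqref{eq:partial} and Lemma~\ref{lem:riccati}(ii),
\[
 \mathbf 1_{\Omega_0}|\widehat X_N-\cX_N(\theta)|\prec\omega,\qquad
 \mathbf 1_{\Omega_0}\|\widehat P_N-P(\theta)\|_{\op}\prec\omega^{3/2}.
\]
By \eqref{eq:gauss-tv}, the expected distance between $\widehat\pi_N$ and the Gaussian law in \eqref{eq:oracle} is $\prec\sqrt\omega\le r$. Since $r\ge\eta^{1/4}$, we obtain
\begin{equation}
 \E\big\|\Law(X_T\mid Z_1,\dots,Z_N)-\widehat\pi_N\big\|_{\TV}\le Cr^{1-\iota}.
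 \label{eq:local-result}
\end{equation}

\emph{Step 4.} We remove the localization and the deterministic initial state. On $\Omega_0$, the filter evaluates the coefficients only where they were not modified. We may thus take $\widehat\pi_N$ in \eqref{eq:local-result} to be the function of the data defined by the original coefficients.

The left-hand side of \eqref{eq:local-result} is the total variation distance between the law of $(Z_1,\dots,Z_N,X_T)$ and the law obtained by drawing the last coordinate from $\widehat\pi_N$. The original and localized systems coincide unless $|X|$ reaches $R+2$ before time $T$. By \eqref{eq:moments}, this event has probability $O(\eta^\infty)$. Removing the localization therefore changes each of the two laws by $O(\eta^\infty)$. Hence \eqref{eq:local-result} holds for the original system, uniformly over $|\theta|+|y_0|\le R$.

Now take any initial law and any $k\ge N$, and put
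\[
 \pi_k^+=\Law\big(X_{t_k}\mid\cF_{t_{k-N}},Z_{k-N+1},\dots,Z_k\big).
\]
By the Markov property at the mesh point $t_{k-N}$,
\[
 \E\big[\|\pi_k^+-\widehat\pi_k\|_{\TV}\,\big|\,\cF_{t_{k-N}}\big]\le Cr^{1-\iota}
 \qquad\text{on }\{|X_{t_{k-N}}|+|Y_{t_{k-N}}|\le R\}.
\]
Off this event the distance is at most $2$. Finally, $\pi_k=\E[\pi_k^+\mid Z_1,\dots,Z_k]$, while $\widehat\pi_k$ is a function of $Z_1,\dots,Z_k$. Jensen's inequality gives \eqref{eq:main}. The last assertion follows by letting $\eta\to0$ and then $R\to\infty$.
\end{proof}

\section{Explicit Examples}
\label{sec:examples}

\subsection{Log-Linear Spot Variances}

Suppose that $Z_k$ consists of the realized variances of $d=d_0$ assets. As in \cite{ZZ}, let
\[
 v_i(x,y)=(\gamma\gamma^\top)_{ii}(x,y)=\exp(\ell_i^\top x+c_i^\top y).
\]

\begin{proposition}
\label{prop:verify}
Suppose Assumption~\ref{ass:coef} holds and the $c_i$ are distinct and nonzero. Let $\mathsf D$ have block rows $\sigma$, $\tau$ and $\diag(v)^{-1/2}\gamma$, and suppose that $\mathsf D\mathsf D^\top$ is uniformly positive definite on each slab. Then \textup{(B2)} holds uniformly over all $\varepsilon>0$ and $h\ge0$. If, in addition, $b$ and $\tau$ do not depend on $x$ and the $\ell_i$ span $\R^m$, then \textup{(B1)} holds.
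\end{proposition}

\begin{proof}
For $z=(z_1,z_2)$, formula \eqref{eq:g} gives
\[
 |z^\top g|^2\ge c\Big(|z_1|^2+\frac\varepsilon\eta|z_2^\top D_y\chi|^2+\sum_iz_{2,i}^2\,\varrho_i^2\,v_i\Big).
\]
Since $\tau\tau^\top\succ0$, the law $\mu_x$ has full support. If $\mu_x(|z_2^\top D_y\chi|^2)=0$, then $z_2^\top\chi$ is constant in $y$, and hence so is $z_2^\top v$. This forces $z_2=0$, because $1$ and the functions $e^{c_i^\top y}$ are linearly independent. By continuity in $x$, $\mu_x(|z_2^\top D_y\chi|^2)\ge c|z_2|^2$ on balls.

For $0<t<h$ we have $\E\bar\varrho_{t,i}^2=t\bar v_i/\eta$. The H\"older and BDG inequalities give $\E[\bar\varrho_{t,i}^2/v_i]\lesssim t/\eta$, where $v_i=v_i(x,\bar Y_t)$. By the Cauchy--Schwarz inequality, $\E[\bar\varrho_{t,i}^2v_i]\ge ct/\eta$. Averaging over $t$ and using $\varepsilon+h=\eta$ proves (B2).

For (B1), the componentwise logarithm of $\bar v$ is an injective affine map. On the positive orthant, let $\Psi$ be the componentwise logarithm followed by an affine left inverse of that map, and let $\Psi=0$ elsewhere.
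\end{proof}

Suppose now that $\sigma$, $\tau$ and $\gamma$ load on disjoint coordinates of $W$. Then $\bar c=0$. Conditioning on $\bar Y$ in \eqref{eq:G} gives $\eta\bar\Sigma=\varepsilon\Sigma_F+hQ$, where
\[
 \Sigma_F=\mu_x\big(D_y\chi\,\tau\tau^\top D_y\chi^\top\big),\qquad
 Q_{ij}=2\,\E\Big(\frac1h\int_0^h(\gamma\gamma^\top)_{ij}(x,\bar Y_t)\dd t\Big)^2 ,
\]
and $hQ$ is read as $0$ when $h=0$. The Riccati equation becomes
\[
 PB^\top\Big(\varepsilon\Sigma_F+hQ+\frac{\delta^2}{12}B\bar aB^\top\Big)^{-1}BP=\bar a .
\]
For $m=d=1$, its solution is \eqref{eq:scalar}.

\subsection{Block Length and Posterior Calibration}

Consider the stationary scalar model with independent noises
\begin{equation}
 \dd X_t=-X_t\dd t+\sqrt a\dd W_t^X,\qquad
 \dd Y_t=-\frac{\kappa_f}\varepsilon Y_t\dd t+\frac{\nu_f}{\sqrt\varepsilon}\dd W_t^Y,\qquad
 \dd S_t=e^{(X_t+Y_t)/2}\dd W_t^S ,
 \label{eq:ou}
\end{equation}
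where $a,\kappa_f,\nu_f>0$. Let $Z_k$ be the realized variance. Proposition~\ref{prop:verify} applies, and the state laws are tight. With $v_f=\nu_f^2/(2\kappa_f)$, we have $\bar v=B=e^{x+v_f/2}$. The identity $\Sigma_F=2\mu_x((v-\bar v)\chi)$ and the lognormal covariance formula give
\[
 s_F:=\frac{\Sigma_F}{B^2}=2\int_0^\infty\big(e^{v_fe^{-\kappa_ft}}-1\big)\dd t
 =\frac2{\kappa_f}\sum_{j\ge1}\frac{v_f^j}{j\cdot j!},\qquad
 q_*:=\frac Q{B^2}\in[2,2e^{v_f}].
\]
Thus $P$ does not depend on the state, and
\begin{equation}
 P=P_{\min}\sqrt{1+\frac{a\delta^2}{12(\varepsilon s_F+hq_*)}},\qquad
 P_{\min}:=\sqrt{a(\varepsilon s_F+hq_*)} .
 \label{eq:plateau}
\end{equation}

Subdividing the blocks can never lose information. Formula \eqref{eq:plateau} shows where the gain stops: the posterior variance is $(1+o(1))P_{\min}$ throughout the range $\eta^{1-\alpha}\le\delta\ll\sqrt\eta$. The balanced choice $\delta\asymp\sqrt\eta$ minimizes $r$, but it raises the posterior variance by a constant factor.

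\begin{remark}[Comparison with the full price path]
Let $h=0$. The full price path reveals $X+Y$. For this linear observation, the steady-state Kalman--Bucy variance $P_c$ solves
\[
 a-2P_c=\frac{((\kappa_f/\varepsilon-1)P_c+a)^2}{\nu_f^2/\varepsilon+a},
\]
so $P_c\sim\sqrt{2a\varepsilon v_f/\kappa_f}$. Hence $P_{\min}/P_c\to\big(\sum_{j\ge1}v_f^{j-1}/(j\cdot j!)\big)^{1/2}>1$. In this model, integrated variances on the plateau attain the rate of the full price path but not its constant.
\end{remark}

The reduced filter $\bar\pi_k$ of \cite{ZZ} treats $\log Z_k$ as $X_{t_k}+v_f/2$ plus independent $\cN(0,R_0/\delta)$ noise. In the model \eqref{eq:ou}, it is a Kalman filter started from $\cN(0,a/2)$. The central limit theorem for realized variance, recalled in \cite[Appendix~A]{ZZ}, suggests taking $R_0$ equal to $2h$ times a quarticity ratio. That ratio tends to $e^{v_f}$ here, so $R_0=O(h)$.

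\begin{corollary}
\label{cor:coverage}
In the model \eqref{eq:ou}, let $\eta\to0$ within \eqref{eq:window}, with $h/\varepsilon\to0$ and $0<R_0=O(h)$. Then, uniformly over $t_k\ge1$,
\[
 \E\|\pi_k-\bar\pi_k\|_{\TV}\to2 .
\]
For each fixed nominal level, the probability that the equal-tailed credible interval of $\bar\pi_k$ contains $X_{t_k}$ tends to $0$. For $\widehat\pi_k$, this probability tends to the nominal level.
\end{corollary}

\begin{proof}
The law $\bar\pi_k$ is Gaussian with a deterministic variance $p_k$. Its prediction variance $p_k^-$ satisfies $p_k^-\le p_{k-1}+a\delta$, and the update gives
\[
 p_k^--p_k=\delta p_k^-p_k/R_0\ge\delta p_k^2/R_0 .
\]
If $p_k^2>2aR_0$, then $p_{k-1}>p_k+a\delta$. Iterating backwards would give $a/2=p_0>at_k$, which is false for $t_k\ge1$. Hence $p_k\le\sqrt{2aR_0}=O(\sqrt h)$, whereas $P\ge c\sqrt\varepsilon$. A credible interval of $\bar\pi_k$ therefore has length $o(\sqrt P)$, and its $\widehat\pi_k$-mass tends to $0$ wherever it is centered. Theorem~\ref{thm:main} gives both statements on coverage. Letting the nominal level tend to $1$ gives the statement on total variation.
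\end{proof}

\section{Discussion and Concluding Remarks}
\label{sec:discussion}

Under Assumptions~\ref{ass:coef} and \ref{ass:info}, and in the scale window \eqref{eq:window}, filtering the slow factor from realized measures reduces to solving one algebraic Riccati equation and forming a weighted average. The fast factor enters the observations twice. Its invariant law determines their mean $\bar v$, which contains the convexity adjustment of \cite{ZZ}. Its long-run covariance determines part of their noise, and this part dominates the sampling error when prices are observed faster than the fast factor moves.

Several cases are outside the theorem. We do not treat blocks for which $\delta/\eta$ stays bounded or grows more slowly than every power of $1/\eta$, nor blocks with $\delta\gg\sqrt\eta$ when $d>m$. The fast factor must be contracting, prices have no jumps or microstructure noise, and the coefficients in \eqref{eq:filter} are taken as known. The leading order of the posterior covariance is exact, but we have not proved a matching lower bound for the rate in \eqref{eq:main}.

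\end{document}
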